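# Instrumental Bandits without Inversion: Minimax Regret When the Learner Shapes the First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable (IV) methods for confounded bandits estimate the reward function by inverting a conditional expectation operator. In a bandit this operator contains the learner's own policy, so its ill-posedness is partly a matter of design. We determine the minimax regret when the only available guarantee is that the instrument is valid under each deployed policy. For a Sobolev reproducing kernel Hilbert space (RKHS) of order $\nu$ in $d$ dimensions and a homogeneous first stage, it is $\Theta(T^{(\nu+d+D)/(2\nu+d+D)})$. Here $D\in[0,d]$ is the dimension of the context given the instrument. No invertibility is needed, and ill-posedness beyond degree $d/2$ costs nothing further. For finitely many contexts we obtain a formula that is sharp for every instrument. With a continuous instrument, $O(\log T)$ policies attain these rates if actions may depend on the instrument. For policies that ignore it, we find the trade-off between regret and the number of policies, up to logarithmic factors. With a Gaussian first stage, $O(\log T)$ such policies incur regret $T/\mathrm{polylog}(T)$.

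## 1 Introduction

In a confounded contextual bandit, the reward is $Y=f(C,A)+E$ and the noise $E$ is correlated with the context $C$. Gong and Zhang [9] proposed learning $f$ in an RKHS with the help of an instrument $Z$. Their algorithm fixes a policy for each of $O(\log T)$ epochs and aims to solve

$$\mathbb E[Y\mid Z]=\mathbb E[f(C,A)\mid Z]\tag{1}$$

from that epoch's data. They assume that the relevant operators are invertible.

The regressor in (1) includes the action, so the learner designs part of the first stage. Under uniform exploration, for example, (1) involves only the average of $f$ over arms and says nothing about which arm is best. Moreover, the algorithm of [9] sees $Z$ before acting but does not use it to act. This suggests the following question.

> How small can regret be if one relies only on (1) and shapes the first stage as well as possible? Does it help to let the action depend on the instrument?

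**Contributions.** First, we show that the bandit never has to invert the operator. Estimating the average reward on a set $B$ requires a dual function with $\mathbb E[u(Z)\mid C]=\mathbf 1_B(C)$. Low regret on $B$ requires only $\mathbb E[u(Z)\mid C]\ge1$ on $B$, which is always feasible (Theorem 4.1).

Second, we prove matching lower bounds, with no logarithmic gap, for two types of spaces (Theorems 4.2 and 4.3). The governing quantity is the probability that two contexts drawn with the same instrument value are close. For additive first stages, the rate is attained without knowing the first stage (Proposition 4.1).

Third, we show that reading the instrument reduces the required number of policies from polynomial to logarithmic in $T$ (Theorem 4.4).

### 1.1 Related Works

*Instrumental Variable Regression.* With ill-posedness of degree $s$, the minimax error of nonparametric IV regression is $n^{-\nu/(2\nu+2s+d)}$. It is logarithmic for Gaussian first stages [6]. Kernel estimators are studied in [19, 23] and dual formulations in [17, 21]. The equality constraint above is the usual condition for root-$n$ estimation of a linear functional [22]. All of these works take the first stage as given. Our hard instances build on the reduction of Chen and Reiss [6] to indirect regression.

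*Instrumental Variables in Decision Problems.* Della Vecchia and Basu [7] treat linear bandits with relevant instruments. Offline policy learning is studied in [5, 26]. Lin and Syrgkanis [18] obtain safe local improvements from instruments too weak to identify $f$. The idea that deployed decision rules can themselves act as instruments appears in [11, 26]. To our knowledge, neither the rates below nor the trade-off in the number of policies was known.

*Contextual Bandits.* If the confounder does not react to the policy and rewards are linked to contexts, randomization removes it without any instrument [4, 15]. Our model covers situations where this is unavailable. Our endpoint $D=0$ has the usual exponent of smooth contextual bandits [13]. The upper bound at $D=d$ is a nonparametric counterpart of the reduction by Hanna, Yang and Fragouli [10], who treat policies as arms of a linear bandit. We use their reduction within each cell, together with phased elimination [16] and barycentric spanners [2].

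*Coded Measurements.* Separating simultaneous perturbations by signs is classical [12, 24], and masks are known to improve deconvolution [3]. Our dual problem is a version of Meyers' capacity [20].

**Overview.** Section 2 gives the model, Section 3 the algorithm, Section 4 the results and Section 5 examples. Proofs are in the appendices.

**Notations.** The symbols $\lesssim$ and $\simeq$ hide constant factors. We write $\|\cdot\|$ for $L^2$ norms and $\mathcal Sg(z)=\mathbb E[g(C)\mid Z=z]$. The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries the sup-distance $|\cdot|$. For dyadic $h\le1$, $\mathcal P_h$ is its partition into $h^{-d}$ half-open cubes of side $h$.

## 2 Problem Formulation

### 2.1 Contextual Bandit With A Valid Instrument

The number of arms $K\ge2$ is fixed and the horizon $T\ge2$ is known. The pair $(C,Z)$ takes values in standard Borel spaces and has law $P$. A *policy* $\pi(a\mid c,z)$ is a conditional distribution over arms. It is *blind* if it does not depend on $z$.

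In round $t$, the learner selects $\pi_t$ using the past and its own randomness. A fresh pair $(c_t,z_t)\sim P$ arrives, $a_t\sim\pi_t(\cdot\mid c_t,z_t)$ is played, and

$$y_t=f(c_t,a_t)+e_t,\qquad |f|\le1 .$$

The learner observes $(c_t,z_t,a_t,y_t)$. The noise is drawn from an unknown law that may depend on $(c_t,z_t,a_t,\pi_t)$. Thus a fixed policy generates i.i.d. data.

**Assumption 2.1 (Validity).** Under every policy $\pi$, we have $\mathbb E_\pi[E\mid Z]=0$ and $\mathbb E_\pi[E^2\mid Z]\le4$.

Apart from the moment bound, this says exactly that (1) holds in every epoch. Up to scaling, it includes the noise model of [9]. It also allows the confounder to react to the policy. For example, a targeted promotion may displace sales among the customers of a market $z$, with displacements that average to zero within that market.

The regret is

$$Reg(T)=\sum_{t=1}^T\mathbb E\big[\max_af(c_t,a)-f(c_t,a_t)\big].$$

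By Assumption 2.1, this is the expected reward lost relative to the best policy. Given $P$ and a class of reward functions, $Reg^*(T)$ is the infimum over learners of the worst regret over that class and over all valid noise laws. The law $P$ is known except in Proposition 4.1.

**Remark 2.1 (Unlinked feedback).** Theorems 4.2 and 4.3 also hold if the noise does not react to the policy but the learner is shown only $(z_t,y_t)$. Since $P$ is known, this is all the information used by split-sample two-stage estimators such as [23].

### 2.2 The First Stage

Let $C'$ be a conditionally independent copy of $C$ given $Z$. For contexts in $\mathbb T^d$, define the *collision probabilities*

$$\kappa(c,h)=\mathbb P(|C'-C|\le h\mid C=c),\qquad \kappa(h)=\mathbb P(|C'-C|\le h).$$

For dyadic $h$ we always have $h^d\le\kappa(h)\le1$ (Lemma A.2). When $\kappa(h)\simeq h^D$, we call $D$ the *dimension of the context given the instrument*.

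**Assumption 2.2 (Homogeneity).** For some $\Lambda\ge1$, the density of $C$ lies in $[1/\Lambda,\Lambda]$, and

$$\Lambda^{-1}\kappa(h)\le\kappa(c,h)+h^d\le\Lambda\kappa(h)$$

for all dyadic $h\le 1$ and almost all $c$.

We call the first stage *additive* if $Z$ is uniform on $\mathbb T^d$ and $C=Z+V$, with $V$ independent of $Z$. Then $C$ is uniform and independent of $(V,V')$, where $C'=Z+V'$. Hence $\kappa(c,h)=\kappa(h)$, and Assumption 2.2 holds with $\Lambda=2$ for **every** law of $V$. In this case $\mathcal S$ multiplies the Fourier coefficient at $\xi\in\mathbb Z^d$ by $\varphi(\xi)=\mathbb Ee^{2\pi i\xi\cdot V}$.

## 3 Methods

### 3.1 Dual Formulation

Fix a finite partition of the context space into cells of positive probability. We call $u_B\in L^2(P_Z)$ a *dual function* for the cell $B$ if

$$v_B(c):=\mathbb E[u_B(Z)\mid C=c]\ge1\quad\text{for almost all }c\in B .\tag{2}$$

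Put

$$U_B=\|u_B\|,\qquad W_B=\mathbb E[v_B(C)\mathbf 1_B(C)],\qquad \mathrm{Cap}(B)=\inf_{u_B}U_B^2 .$$

Jensen's inequality and the choice $u_B\equiv1$ give $P(B)\le\mathrm{Cap}(B)\le1$.

An inequality suffices in (2) for two reasons. Inside $B$, gaps between arms are nonnegative, so regret weighted by $v_B$ dominates true regret. Outside $B$, the weight $v_B$ picks up rewards from other cells, but the learner can cancel them by varying each cell's actions with a different sign pattern.

**Remark 3.1.** The dual functions in [9, 21] depend on $(y,z)$. Ours depend on $z$ only, as in [17], and this matters. Let $Z,E$ be i.i.d. uniform on $[-1,1]$, with $X=Z+E$ and $Y=X+E$. Since $X=(Y+Z)/2$, maximizing $\mathbb E[(\theta X-Y)u-u^2/2]$ over linear $u(y,z)$ gives $\mathbb E(\theta X-Y)^2/2$. Its minimizer is the least-squares slope $3/2$, while the structural slope is $1$.

**Local models.** Each cell has a feature map $\phi_B(c,a)\in[-1,1]^r$. For a known $R$, its approximation error is

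$$\eta_B=\inf_{\|\theta\|_1\le R}\ \sup_{c\in B,\,a}|f(c,a)-\langle\theta,\phi_B(c,a)\rangle| .$$

The learner does not know $\eta_B$. Let $\Pi_B$ be the countable set of *rules* $c\mapsto\arg\max_a\langle\theta,\phi_B(c,a)\rangle$ with $\theta\in\mathbb Q^r$. Ties go to the smallest arm.

### 3.2 The Design of Bandit Algorithms

Set

$$m_*=\lceil\log_4T\rceil,\qquad \ell_m=12(m_*-m)+1,\qquad \epsilon_{B,m}=\gamma U_B2^{-m},$$

where $\gamma=\gamma(K,r,R)$ is the constant in Lemma B.1. Epoch $m$ has $r+1$ stages. Each stage consists of $\ell_m$ blocks of $4^m$ rounds. The *stage estimate* of a quantity is the coordinatewise median of its $\ell_m$ block averages.

**Algorithm 1 (Elimination with dual functions).** Initially all rules in each $\Pi_B$ are active. For $m=m_0,\dots,m_*$, all cells perform the following steps simultaneously. Play stops after $T$ rounds.

1. In stage $0$, cell $B$ plays any active rule $\rho_0$. For each active $\rho$, let $\hat x(\rho)$ be the stage estimate of $u_B(z_t)\mathbf 1_B(c_t)\phi_B(c_t,\rho(c_t))$.
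2. Choose active rules $\rho_1,\dots,\rho_r$ such that every active $\rho$ satisfies
$$\hat x(\rho)-\hat x(\rho_0)=\sum_{j=1}^r\lambda_j(\rho)\big(\hat x(\rho_j)-\hat x(\rho_0)\big),\qquad|\lambda_j(\rho)|\le1 .$$
3. In stage $j=1,\dots,r$, cell $B$ plays $\rho_j$ when its sign $\sigma_{B,t}$ is $+1$, and $\rho_0$ when it is $-1$. Let $\hat\Delta_j$ be the stage estimate of $2\sigma_{B,t}u_B(z_t)y_t$.
4. Put $\hat F(\rho)=\sum_j\lambda_j(\rho)\hat\Delta_j$. Keep the active rules with $\hat F(\rho)\ge\max\hat F-4\epsilon_{B,m}$.

Step 2 is possible because $\hat x$ takes finitely many values. Among the difference vectors, take a basis of maximal volume, apply Cramer's rule, and pad with $\rho_0$ if necessary. Step 3 uses every round of the stage, wherever its context falls.

The signs come from one of three modes.

* **Random mode.** Independent uniform signs are drawn before each round, and $m_0=1$. All policies are blind.
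* **Instrument mode.** This requires $P_Z$ to be atomless. Split the instrument space into $T$ sets of probability $1/T$. At the start of each stage, draw an independent uniform sign vector for each set. In round $t$, use the vector of the set containing $z_t$. Here $m_0=1$. Each stage uses one policy, so there are $O(\log T)$ policies.
* **Code mode.** Color the cells with $Q$ colors so that $v_B=0$ on every other cell of the color of $B$. Let $m_0$ be least with $4^{m_0}>Q$. Assign to the colors distinct nonconstant rows of the Sylvester–Hadamard matrix of order $4^{m_0}$, and cycle through its columns. This uses $O(Q\log T)$ distinct blind policies.

## 4 Regret Analysis

**Regret Upper Bound.** Let $Reg_B(T)$ be the regret incurred in rounds with $c_t\in B$.

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 1 in random or instrument mode satisfies, for every cell,*

$$Reg_B(T)\lesssim U_B\sqrt T+T\eta_BW_B .$$

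*In code mode the same bound holds with the additional term $P(B)Q\log T$. The constants depend only on $K,r,R$.*

**Matching Lower Bounds.** The first application is to a finite-dimensional space. It makes no assumption on the first stage.

**Theorem 4.2.** *Let the context space be finite, with probabilities $p_c>0$, and let the class consist of all $f$ with $|f|\le1$. For every $P$,*

$$Reg^*(T)\simeq\sum_c\min\Big\{Tp_c,\ \sqrt{T\,\mathrm{Cap}(c)}\Big\},\qquad \mathrm{Cap}(c)=\frac{p_c}{\mathbb P(C'=c\mid C=c)} .$$

*The constants depend only on $K$.*

With $N$ equally likely contexts and $T\ge N^2$, this ranges from $\sqrt{NT}$ for a perfect instrument to $N\sqrt T$ for an irrelevant one. Only the diagonal of $\mathcal S^*\mathcal S$ enters the formula. Its inverse plays no role.

Next let $\nu>d/2$. The Sobolev space $H^\nu(\mathbb T^d)$ is an RKHS with eigenvalues of order $i^{-2\nu/d}$, the decay considered in [9]. Scale its norm to dominate the sup norm, and put

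$$\mathcal H_\nu=\{f:\ \|f(\cdot,a)\|_{H^\nu}\le1\text{ for all }a\}.$$

**Theorem 4.3.** *Suppose Assumption 2.2 holds. Let $h_T$ be the largest dyadic $h$ with $Th^{2\nu+d}\kappa(h)\le1$. Over $\mathcal H_\nu$,*

$$Reg^*(T)\simeq Th_T^\nu ,$$

*with constants depending only on $K,d,\nu,\Lambda$. In particular, if $\kappa(h)\simeq h^D$, then*

$$Reg^*(T)\simeq T^{\frac{\nu+d+D}{2\nu+d+D}} .$$

In both theorems, $O(\log T)$ policies attain the upper bound when $P_Z$ is atomless. Both lower bounds hold even if, under every policy, $E$ is fully independent of $Z$ and has one fixed, known density.

Gong and Zhang state the exponent $(\nu+d)/(2\nu+d)$ for their model. Theorem 4.3 shows that when $D>0$, this exponent cannot follow from the validity of the instrument in each epoch alone.

Because (2) is an inequality, a rough estimate of the first stage is enough.

**Proposition 4.1.** *There is a single learner, using $O(\log T)$ policies and not knowing the law of $V$, whose regret over $\mathcal H_\nu$ is $O(Th_T^\nu)$ for every additive first stage. The constant depends only on $K,d,\nu$.*

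**The Cost of Ignoring the Instrument.** Let $Reg^*_M(T)$ be the minimax regret over $\mathcal H_\nu$ among learners that use at most $M$ distinct policies, all blind. These policies may be randomized, chosen adaptively and switched at any time. The algorithm of [9] is of this type, with $M=O(\log T)$.

**Theorem 4.4.** *Let the first stage be additive, and let $M\ge M_0\log T$ for a sufficiently large constant $M_0$. The following hold up to factors polylogarithmic in $T$, uniformly in $M$.*

*(a) If $|\varphi(\xi)|\simeq(1+|\xi|)^{-s}$ with $s>d/2$, then $Reg_M^*(T)$ is of order*

$$T\,\big(TM^{2s/d-1}\big)^{-\frac{\nu}{2\nu+2s+d}}+T^{\frac{\nu+2d}{2\nu+2d}} .$$

*(b) If $|\varphi(\xi)|\lesssim\exp(-\alpha|\xi|^{\beta})$ for some $\alpha,\beta>0$, then $Reg_M^*(T)$ is of order*

$$TM^{-\nu/d}+T^{\frac{\nu+2d}{2\nu+2d}} .$$

*The lower bounds hold for every $M\ge1$.*

With logarithmically many blind policies, (a) is $T$ times the minimax error of IV regression. In both cases a blind learner needs about $T^{d/(2\nu+2d)}$ policies to reach the optimal rate. A learner that reads $z_t$ needs only $O(\log T)$.

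## 5 Examples

**Low-dimensional confounding.** Let the first stage be additive, and let $V$ have a bounded density on a $D$-dimensional subtorus. Boundedness gives $\kappa(h)\lesssim h^D$. The subtorus meets $O(h^{-D})$ cells, so Cauchy–Schwarz gives the reverse bound.

The experiments in [9] add one Gaussian scalar to both coordinates of a two-dimensional instrument. The periodic version of this first stage has $D=1$. It is severely ill-posed, yet $Reg^*(T)\simeq T^{(\nu+3)/(2\nu+3)}$.

**Bounded conditional densities.** Suppose $C$ has a density bounded away from zero and its conditional densities given $Z$ are uniformly bounded. Then $\kappa(c,h)\lesssim h^d$, so Assumption 2.2 holds with $D=d$. Every such instrument gives the rate $T^{(\nu+2d)/(2\nu+2d)}$, whether or not $\mathcal S$ is injective.

**Mild ill-posedness.** Let the first stage be additive with $|\varphi(\xi)|\simeq(1+|\xi|)^{-s}$. For $h\le1/2$, put $\Theta_h(x)=\prod_i(1-|x_i|/h)_+$. Lemma A.2 gives

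$$\kappa(h)\simeq\mathbb E\,\Theta_h(V-V')=\sum_\xi\hat\Theta_h(\xi)|\varphi(\xi)|^2 .$$

The coefficients $\hat\Theta_h(\xi)$ are nonnegative, sum to one, and are of order $h^d$ for $|\xi|\le1/(2h)$. Hence

$$\kappa(h)\simeq h^d\sum_{|\xi|\le1/(2h)}(1+|\xi|)^{-2s}.$$

Thus $D=\min\{2s,d\}$ for $s\ne d/2$, and $\kappa(h)\simeq h^d\log(1/h)$ for $s=d/2$. The effect of ill-posedness saturates at degree $d/2$.

## 6 Future Directions

We have not determined the dependence on $K$ or addressed computation. For Sobolev spaces, the minimax regret without homogeneity remains open, as does adaptation to unknown non-additive first stages. Our lower bounds use unbounded noise, whereas [9] assumes bounded noise. Finally, the lower bounds of Theorem 4.4 are proved for reactive, mean-independent noise only. We have not extended them to full independence or to unlinked feedback.

## Appendix A Dual Method

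We fix a cell $B$ and drop its index when this is unambiguous. Fix a rational $\theta$ with $\|\theta\|_1\le R$, and let $\eta=\sup_{c\in B,a}|f-\langle\theta,\phi\rangle|$. The algorithm does not depend on $\theta$. It therefore suffices to prove Theorem 4.1 with this $\eta$ and then take the infimum.

Let $\rho^*\in\Pi_B$ be the rule defined by $\theta$. For a rule $\rho$, put

$$F(\rho)=\mathbb E[u(Z)\mathbf 1_B(C)f(C,\rho(C))],\qquad x(\rho)=\mathbb E[u(Z)\mathbf 1_B(C)\phi(C,\rho(C))],$$

$$g(\rho)=\langle\theta,x(\rho^*)-x(\rho)\rangle,\qquad \mathrm{reg}(\rho)=\mathbb E\big[\mathbf 1_B(C)\big(\max_af(C,a)-f(C,\rho(C))\big)\big].$$

**Lemma A.1.** *We have $P(B)\le W\le U$. Every rule satisfies*

$$|F(\rho)-\langle\theta,x(\rho)\rangle|\le\eta W,\qquad g(\rho)\ge0,\qquad\mathrm{reg}(\rho)\le g(\rho)+2\eta W .$$

*Proof.* The first claim follows from (2) and $W=\mathbb E[u(Z)\mathbf 1_B(C)]$. By conditioning on $C$, we may replace $u(Z)$ by $v(C)$ in $F$ and $x$. Since $v\ge0$ on $B$, the bound on $F$ follows.

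The function $\Gamma(c)=\langle\theta,\phi(c,\rho^*(c))-\phi(c,\rho(c))\rangle$ is nonnegative on $B$. Hence (2) gives

$$0\le\mathbb E[\mathbf 1_B\Gamma]\le\mathbb E[v\mathbf 1_B\Gamma]=g(\rho).$$

The true gap at $c$ is at most $\Gamma(c)+2\eta$, which proves the last claim. ∎

The next lemma is a doubling property in the spirit of [1].

**Lemma A.2.** *For dyadic $h$, let $\bar\kappa(h)=\sum_{B\in\mathcal P_h}\|\mathcal S\mathbf 1_B\|^2$. Then*

$$h^d\le\bar\kappa(h)\le\kappa(h)\le\kappa(2h)\le5^d\bar\kappa(h).$$

*Proof.* The functions $w_B=\mathcal S\mathbf 1_B$ sum to one, so Cauchy–Schwarz gives the first inequality. The second holds because $\bar\kappa(h)$ is the probability that $C$ and $C'$ share a cell. Points within distance $2h$ lie in cells whose indices differ by at most two in each coordinate. Summing $w_Bw_{B'}\le(w_B^2+w_{B'}^2)/2$ over such pairs gives the last inequality. ∎

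## Appendix B Concentration Inequalities

We use two standard facts.

First, suppose $\ell_m$ independent blocks are each good with probability at least $3/4$. By Hoeffding's inequality, a majority is good except with probability

$$e^{-\ell_m/8}\le4^{m-m_*}\le4^m/T .\tag{3}$$

Second, let $\mathcal D$ be a countable class of sets of VC dimension at most $k$, and let $P_n$ be the empirical measure of $n$ i.i.d. samples. For every square-integrable $w$,

$$\mathbb E\sup_{S\in\mathcal D}|(P_n-P)(w\mathbf 1_S)|\le c(k)\|w\|/\sqrt n\tag{4}$$

[25, Theorems 2.6.4 and 2.14.1].

For the analysis, we let the algorithm finish epoch $m_*$. This can only increase its regret. Put $b=2r\eta W$.

**Lemma B.1.** *There is $\gamma=\gamma(K,r,R)$ with the following property. For each cell and epoch $m$, conditionally on the earlier epochs, with probability at least $1-O(4^m/T)$ every active rule satisfies*

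$$|\hat F(\rho)-\langle\theta,x(\rho)-x(\rho_0)\rangle|\le\epsilon_m+b .\tag{5}$$

*Proof.* **Features.** Each set $\{c\in B:\rho(c)=a\}$ is an intersection of $K-1$ sets defined by inequalities that are linear in the parameter of $\rho$. These sets therefore have VC dimension bounded in terms of $K$ and $r$. Apply (4) to every arm and coordinate, then Markov's inequality to each block, and then (3). Except with probability $4^m/T$,

$$\sup_\rho\|\hat x(\rho)-x(\rho)\|_\infty\le\alpha_m:=c(K,r)U2^{-m}.$$

**Contrasts.** Condition on the past at the start of stage $j$, and put $\Delta_j=F(\rho_j)-F(\rho_0)$. Let $\pi^\sigma$ be the blind policy given by a sign vector $\sigma$. Then

$$f(c,\pi^\sigma(c))=\bar f(c)+\tfrac12\sum_{B'}\sigma_{B'}\delta_{B'}(c).$$

Here $\bar f$ does not depend on $\sigma$, and $\delta_{B'}$ is the reward difference between the two rules of $B'$, extended by zero outside $B'$. Assumption 2.1 gives

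$$\mathbb E_{\pi^\sigma}[2\sigma_Bu_B(Z)Y]=2\sigma_B\mathbb E[v_B\bar f]+\sum_{B'}\sigma_B\sigma_{B'}\mathbb E[v_B\delta_{B'}].\tag{6}$$

The term $B'=B$ equals $\Delta_j$.

In random mode, all other terms have mean zero. In code mode, averaging over the columns removes the first term and all terms of other colors. The remaining terms with $B'\ne B$ vanish because $v_B=0$ there. In both modes, each block average has mean $\Delta_j$.

In instrument mode, let $\sigma^i$ be the sign vector of the $i$th set $\mathcal Z_i$. Given these vectors, the summands are i.i.d. By Assumption 2.1 their mean is

$$\tilde\Delta_j=\sum_{i=1}^T\mathbb E\big[2\sigma_B^i\,u_B(Z)\mathbf 1_{\mathcal Z_i}(Z)f(C,\pi^{\sigma^i}(C))\big].$$

Over the draw of the vectors, $\tilde\Delta_j$ has mean $\Delta_j$. Its terms are independent, so its variance is at most

$$4\sum_i\big(\mathbb E[|u_B|\mathbf 1_{\mathcal Z_i}]\big)^2\le4U^2/T .$$

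Thus $|\tilde\Delta_j-\Delta_j|\le U2^{-m}$ except with probability $4^{m+1}/T$. We now condition on the vectors.

In all modes the rounds are now independent, and $\mathbb E[Y^2\mid Z]\le9$. A block average therefore has variance at most $36U^24^{-m}$. Chebyshev's inequality and (3) give $|\hat\Delta_j-\Delta_j|\le13U2^{-m}$, except with probability $O(4^m/T)$.

**Combination.** On these events, Lemma A.1 gives

$$|\hat\Delta_j-\langle\theta,\hat x(\rho_j)-\hat x(\rho_0)\rangle|\le13U2^{-m}+2\eta W+2R\alpha_m .$$

Sum with the coefficients $\lambda_j(\rho)$, and then replace $\hat x$ by $x$. The error in (5) is at most

$$13rU2^{-m}+2R(r+1)\alpha_m+b .$$

This determines $\gamma$. ∎

## Appendix C Regret Analysis

### C.1 Regret upper bound

*Proof of Theorem 4.1.* If $m_0>m_*$, then $Q\ge T$ and the claim is trivial for any play. Otherwise, call an epoch *successful* for $B$ if (5) holds.

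Suppose $\rho^*$ is active at the start of a successful epoch $m$. By (5), every surviving rule satisfies

$$g(\rho)\le\hat F(\rho^*)-\hat F(\rho)+2(\epsilon_m+b)\le6\epsilon_m+2b .$$

Also, $\max\hat F-\hat F(\rho^*)\le2(\epsilon_m+b)$. So $\rho^*$ survives unless $b>\epsilon_m$. In that case all survivors have $g\le8b$, and this bound persists because active sets only shrink.

Consequently, if all epochs before $m$ were successful, Lemma A.1 shows that every rule active at the start of epoch $m$ has $\mathrm{reg}(\rho)\le\bar g_m$, where

$$\bar g_{m_0}=2P(B),\qquad\bar g_m=6\epsilon_{m-1}+9b\quad(m>m_0).$$

Let $\tau$ be the first unsuccessful epoch, with $\tau=\infty$ if there is none. In each round the cell follows one of two active rules. Its conditional expected regret in a round of epoch $m$ is therefore at most $2\bar g_{\min(m,\tau)}$.

The epoch lengths $n_m=(r+1)\ell_m4^m$ sum to $O(T)$. Lemma B.1 gives $T\,\mathbb P(\tau=m)\lesssim n_m$. Hence

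$$\begin{aligned}Reg_B(T)&\lesssim\sum_m\bar g_m\big(n_m+T\,\mathbb P(\tau=m)\big)\\&\lesssim P(B)4^{m_0}\log T+U\sum_{m\le m_*}(m_*-m+1)2^m+Tb .\end{aligned}$$

The sum is $O(\sqrt T)$. In code mode, $4^{m_0}\le4Q$. In the other modes, the first term is $O(U\sqrt T)$ because $P(B)\le U$. ∎

*Upper bound in Theorem 4.2.* Use singleton cells and arm indicators as features, so that $r=R=K$ and $\eta_B=0$. Put $w_c=\mathcal S\mathbf 1_{\{c\}}$. Then

$$\|w_c\|^2=p_c\,\mathbb P(C'=c\mid C=c).$$

Constraint (2) reads $\mathbb E[uw_c]\ge p_c$. Its solution of least norm is $u=p_cw_c/\|w_c\|^2$, so $\mathrm{Cap}(c)=p_c^2/\|w_c\|^2$. Combine Theorem 4.1 with the trivial bound $Reg_{\{c\}}(T)\le2Tp_c$. ∎

*Upper bound in Theorem 4.3.* Use the partition $\mathcal P_h$. As features, take arm indicators times monomials of degree less than $\nu$, in coordinates rescaled to the cell.

The Bramble–Hilbert lemma of integer or fractional order [8], together with the Sobolev embedding, gives the following. For $w\in H^\nu$ and each cell $B$, there is a polynomial $q_B$ of degree less than $\nu$ with

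$$\sup_B|w-q_B|\lesssim h^{\nu-d/2}|w|_{H^\nu(B)} .$$

The squares of these seminorms sum to $O(\|w\|_{H^\nu}^2)$. For $w=f(\cdot,a)$, the polynomials are uniformly bounded on their cells, so a constant $R$ bounds their coefficients. Cauchy–Schwarz then gives

$$\sum_Bh^d\eta_B\lesssim h^\nu .\tag{7}$$

Let $B^+$ be the union of $B$ and the cells touching it. Take

$$u_B=\Lambda\,(\mathcal S\mathbf 1_{B^+}+h^d)/\kappa(h).$$

For $c\in B$,

$$\kappa(c,h)\le\mathbb P(C'\in B^+\mid C=c)\le\kappa(c,2h).$$

Assumption 2.2 and Lemma A.2 therefore give $1\le v_B\lesssim1$ on $B$, and so $W_B\lesssim h^d$. Moreover,

$$\sum_BU_B^2\lesssim\frac{\bar\kappa(h)+h^d}{\kappa(h)^2}\lesssim\frac1{\kappa(h)} .$$

Theorem 4.1, (7) and Cauchy–Schwarz yield

$$Reg(T)\lesssim\sqrt{\frac{T}{h^d\kappa(h)}}+Th^\nu .\tag{8}$$

Since $T\ge2$, we have $2h_T\le1$. At $h=2h_T$, the first term is at most the second. ∎

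Algorithm 1 uses recorded contexts only in stage $0$, where it uses no rewards. Under unlinked feedback, it can simulate that stage from $P$. This proves the upper bounds in Remark 2.1.

### C.2 Regret lower bound

**Lemma C.1.** *There are a constant $L\ge1$ and a smooth, positive, even density $\mu$ of variance one such that $|\mu^{(k)}|\le L^k\mu$ for all $k\ge0$.*

*Proof.* Let $\chi$ be an even Schwartz probability density with compactly supported Fourier transform. For instance, square the inverse transform of an even smooth bump and normalize. Let $\mu_0(y)\propto(1+y^2)^{-2}$ and $\mu=\chi*\mu_0$.

The inequality $\mu_0(y-x)\le4(1+x^2)^2\mu_0(y)$ passes to $\mu$ by convolution. Choose a Schwartz function $\zeta$ with $\hat\zeta=1$ on the support of $\hat\chi$. Then $\mu^{(k+1)}=\mu^{(k)}*\zeta'$. Induction gives the derivative bounds with

$$L=4\int(1+x^2)^2|\zeta'(x)|\,dx .$$

Finally, rescale to variance one and adjust $L$. ∎

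Let $\psi_B\ge0$ be finitely many functions supported on disjoint cells. For signs $\omega=(\omega_B)$, define

$$f_\omega(c,1)=\sum_B\omega_B\psi_B(c),\qquad f_\omega(c,a)=0\quad(a\ge2).$$

Draw $\omega$ uniformly. Let $\mathrm{TV}_B$ be the total variation distance between the laws of the trajectory, including the policies, given $\omega_B=1$ and given $\omega_B=-1$.

The statistic $S_B=\sum_t\int\psi_B(c)\pi_t(1\mid c,z)\,dP$ lies in $[0,T\,\mathbb E\psi_B]$. The regret on $B$ is the expectation of $T\,\mathbb E\psi_B-S_B$ if $\omega_B=1$, and of $S_B$ otherwise. As in Assouad's lemma,

$$\mathbb E_\omega Reg(T)\ge\frac T2\sum_B(1-\mathrm{TV}_B)\,\mathbb E\psi_B .\tag{9}$$

**Lemma C.2.** *Put $\epsilon_*=1/(14L)$. Suppose $\psi_B\le\epsilon_*$ and $T\|\mathcal S\psi_B\|^2\le\epsilon_*^2$ for all $B$. There are noise laws, under which $E$ is independent of $Z$ with density $\mu$ for every policy, such that every learner has*

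$$\max_\omega Reg(T)\ge\frac T4\sum_B\mathbb E\psi_B .$$

*The same bound holds under unlinked feedback, with $E\sim\mu$ independent of everything else.*

*Proof.* Consider the Banach algebra of power series $p(x)=\sum_kp_kx^k$ with norm $\|p\|_L=\sum_k|p_k|L^k$. By Lemma C.1, the function $p(\partial)\mu=\sum_kp_k\mu^{(k)}$ satisfies

$$|p(\partial)\mu|\le\|p\|_L\,\mu,\qquad\int p(\partial)\mu=p_0 .$$

Fix $\pi$ and $z$. Put $G=f_\omega(C,A)$ and $m_\omega(x)=\mathbb E_\pi[e^{xG}\mid Z=z]$. Then $\|m_\omega-1\|_L\le e^{L\epsilon_*}-1\le1/3$, and hence $\|m_\omega^{-1}-1\|_L\le1/2$. Thus

$$q_\omega=m_\omega^{-1}(\partial)\mu$$

is a probability density with $q_\omega\ge\mu/2$.

Given $Z=z$, draw $Y\sim q_\omega$ independently of $(C,A)$, and define $E=Y-G$. Since $|q_\omega^{(k)}|\le\frac32L^k\mu$, the function $q_\omega$ equals its Taylor series everywhere. The conditional density of $E$ is therefore

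$$\mathbb E_\pi[q_\omega(e+G)\mid Z=z]=m_\omega(\partial)q_\omega(e)=\mu(e).$$

So the noise is independent of $Z$ and satisfies Assumption 2.1.

Let $\omega'$ differ from $\omega$ only at $B$. Then

$$\|m_\omega-m_{\omega'}\|_L\le2\sum_{k\ge1}\frac{L^k}{k!}\,\mathcal S(\psi_B^k)(z)\le3L\,\mathcal S\psi_B(z).$$

Both inverses have norm at most $3/2$, so $|q_\omega-q_{\omega'}|\le7L\,\mathcal S\psi_B(z)\,\mu$. Hence

$$\mathrm{KL}(q_\omega,q_{\omega'})\le\chi^2(q_\omega,q_{\omega'})\le98L^2\,\mathcal S\psi_B(z)^2 .$$

Given the policy, the law of $(c_t,z_t,a_t)$ does not depend on $\omega$. By the chain rule, the divergence between the two trajectory laws is at most $98L^2\epsilon_*^2=1/2$. Pinsker's inequality and convexity give $\mathrm{TV}_B\le1/2$. Now apply (9).

Under unlinked feedback with independent noise, the density of $Y$ given $z$ is $m_\omega(-\partial)\mu\ge2\mu/3$. Flipping $\omega_B$ changes it by at most $3L\,\mathcal S\psi_B(z)\mu$. The same argument applies. ∎

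*Lower bound in Theorem 4.2.* Apply Lemma C.2 with

$$\psi_c=\epsilon_*\min\{1,\ 1/(\sqrt T\|w_c\|)\}\,\mathbf 1_{\{c\}} .$$

Then $T\,\mathbb E\psi_c=\epsilon_*\min\{Tp_c,\sqrt{T\,\mathrm{Cap}(c)}\}$. ∎

*Lower bound in Theorem 4.3.* Fix a nonzero smooth function $\psi$, with values in $[0,1]$ and support in $(-\frac12,\frac12)^d$. For $B\in\mathcal P_h$ with center $c_B$, put

$$\psi_B(c)=c_0h^\nu\psi((c-c_B)/h).\tag{10}$$

For each integer $k\ge0$, any signed sum of these functions has $H^k$ norm $O(c_0h^{\nu-k})$. By interpolation, $f_\omega\in\mathcal H_\nu$ when the constant $c_0$ is small.

Take $h=h_T$. By Lemma A.2, at least half of the cells satisfy $\|\mathcal S\mathbf 1_B\|^2\le2h^d\kappa(h)$. Keep only these cells. For them, $T\|\mathcal S\psi_B\|^2\le2c_0^2$ and $\mathbb E\psi_B\gtrsim h^{\nu+d}$. For small $c_0$, Lemma C.2 gives $Reg^*(T)\gtrsim Th_T^\nu$. ∎

### C.3 Blind policies

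The following lemma combines a rank bound with the Gaussian mixture argument of [14].

**Lemma C.3.** *Let the first stage be additive, and put $\mathcal R(J)=\sum_{|\xi|>J}|\varphi(\xi)|^2$. There is $c_1>0$ such that, if $J\ge1$ and a dyadic $h$ satisfy*

$$MJ^d\log T\le c_1h^{-d},\qquad Th^{2\nu+2d}\,\mathcal R(J)\le1,$$

*then $Reg^*_M(T)\gtrsim Th^\nu$.*

*Proof.* Use (10) on all $N=h^{-d}$ cells. Under the policy $\pi$, let $Y$ equal $\mathbb E_\pi[f_\omega(C,A)\mid Z]$ plus an independent standard normal variable. The noise $E=Y-f_\omega(C,A)$ satisfies Assumption 2.1. For a blind learner, $y_t$ is conditionally $\mathcal N(\langle\omega,x_t\rangle,1)$, where

$$x_{t,B}=\mathcal Sg_{t,B}(z_t),\qquad g_{t,B}=\psi_B\,\pi_t(1\mid\cdot).$$

**Information bound.** For $w\in\mathbb R^N$, let $\mathbb Q_w$ be the trajectory law with reward means $\langle w,x_t\rangle$. Let $\bar{\mathbb Q}$ be the mixture of these laws under the density $n(w)$ of $\mathcal N(0,12I)$. Put $\Sigma=\sum_tx_tx_t^\top$.

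The geometric mean of $d\mathbb Q_{\omega+w}/d\mathbb Q_\omega$ and $d\mathbb Q_{\omega-w}/d\mathbb Q_\omega$ is $e^{-w^\top\Sigma w/2}$. The geometric mean of $n(\omega+w)$ and $n(\omega-w)$ is $e^{-N/24}n(w)$. Pairing $w$ with $-w$ and using the AM–GM inequality gives, on every trajectory,

$$\frac{d\bar{\mathbb Q}}{d\mathbb Q_\omega}\ge e^{-N/24}\int e^{-w^\top\Sigma w/2}n(w)\,dw=e^{-N/24}\det(I+12\Sigma)^{-1/2}.$$

The mutual information $\mathsf I$ between $\omega$ and the trajectory therefore satisfies

$$\mathsf I\le\mathbb E_\omega\mathrm{KL}(\mathbb Q_\omega,\bar{\mathbb Q})\le\frac N{24}+\frac12\,\mathbb E\log\det(I+12\Sigma).$$

**Rank bound.** Write $x_t=x_t'+x_t''$, where

$$x'_{t,B}=\sum_{|\xi|\le J}\varphi(\xi)\hat g_{t,B}(\xi)e^{2\pi i\xi\cdot z_t}.$$

Define $\Sigma'$ and $\Sigma''$ from $x_t'$ and $x_t''$. The vector $x_t'$ lies in the span of the real and imaginary parts of the vectors $(\hat g_{t,B}(\xi))_B$ with $|\xi|\le J$. This span depends only on $\pi_t$. At most $M$ policies occur, so $\operatorname{rank}\Sigma'\le2M(3J)^d$.

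The instrument $z_t$ is uniform and independent of $\pi_t$, and $|\hat g_{t,B}(\xi)|\le c_0h^{\nu+d}$. Parseval's identity gives

$$\mathbb E\operatorname{tr}\Sigma'\le T,\qquad\mathbb E\operatorname{tr}\Sigma''\le TNc_0^2h^{2\nu+2d}\,\mathcal R(J)\le c_0^2N .$$

Since $\Sigma\preceq2\Sigma'+2\Sigma''$,

$$\log\det(I+12\Sigma)\le2M(3J)^d\log(1+24\operatorname{tr}\Sigma')+24\operatorname{tr}\Sigma'' .$$

By Jensen's inequality, $\mathsf I\le N/8$ when $c_0$ and $c_1$ are small.

**Conclusion.** The signs are independent, so their individual mutual informations with the trajectory sum to at most $\mathsf I$. By Pinsker's inequality, the one for $\omega_B$ is at least $\mathrm{TV}_B^2/2$. The average of $\mathrm{TV}_B$ is therefore at most $1/2$. All $\mathbb E\psi_B$ are equal and of order $h^{\nu+d}$, so (9) finishes the proof. ∎

*Proof of Theorem 4.4.* **Lower bounds.** In both cases $\sum_\xi|\varphi(\xi)|^2<\infty$. Hence $V-V'$ has a bounded density and $D=d$. Theorem 4.3 gives the term $T^{(\nu+2d)/(2\nu+2d)}$.

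In case (a), $\mathcal R(J)\lesssim J^{d-2s}$. Put $M'=M\log T/c_1$. If $M'>T^{d/(2\nu+2d)}$, the first term of (a), with $M'$ in place of $M$, is at most the second. Otherwise, choose a dyadic $h$ that is a small constant multiple of

$$(TM'^{\,2s/d-1})^{-1/(2\nu+2s+d)},$$

and put $J=1/(hM'^{\,1/d})$. Then $J\ge1$ and both conditions of Lemma C.3 hold.

In case (b), some $J$ polylogarithmic in $T$ has $\mathcal R(J)\le1/T$. Apply Lemma C.3 with the largest dyadic $h$ satisfying its first condition.

**Upper bounds.** We use code mode with $Q=q^d$ and the features of Theorem 4.3. Let $q$ be the largest power of two such that $q^{2\nu+2d}\le T$ and the $O(q^d\log T)$ policies fit within the budget $M$. Then

$$q^d\simeq\min\{M/\log T,\ T^{d/(2\nu+2d)}\}.$$

Taking $M_0$ large and absorbing bounded $T$ into the constants, we may assume $q\ge4$. The additional term $q^d\log T$ from Theorem 4.1 is $O(\sqrt T)$ and can be ignored.

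In case (b), take $h=1/q$ and $u_B\equiv1$, and give each cell its own color. Theorem 4.1 and (7) give

$$Reg(T)\lesssim q^d\sqrt T+Tq^{-\nu}\lesssim Tq^{-\nu}.$$

In case (a), let $h$ be the largest dyadic number not exceeding $(Tq^{2s-d})^{-1/(2\nu+2s+d)}$. Then $qh\le1$. Color each cell by its index modulo $q$.

Fix a smooth $\Psi$ that equals one on $[-\frac18,\frac18]^d$ and is supported in $(-\frac12,\frac12)^d$. The function $v_B(c)=\Psi((c-c_B)/(qh))$ equals one on $B$ and vanishes on all other cells of the same color. It arises from the dual function with Fourier coefficients $\hat u_B=\hat v_B/\overline\varphi$. For this function,

$$U_B^2\lesssim\|v_B\|_{H^s}^2\lesssim(qh)^{d-2s},\qquad W_B=h^d .$$

Therefore

$$Reg(T)\lesssim h^{-d}\sqrt{T(qh)^{d-2s}}+Th^\nu\lesssim T\,(Tq^{2s-d})^{-\nu/(2\nu+2s+d)} .$$

Substituting the value of $q$ proves both claims. ∎

### C.4 Unknown first stage

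*Proof of Proposition 4.1.* Play one arm for $n_0=\lceil\sqrt T\rceil$ rounds and record the values $c_t-z_t$. These are i.i.d. copies of $V$.

Let $h_0$ be the largest dyadic number with $Th_0^{2\nu+d}\le1$. Then $h_0\le h_T$. Since $2\nu>d$, the quantity $n_0h_0^d$ grows like a positive power of $T$.

For each dyadic $h\ge h_0$ and each $I\in\mathcal P_h$, put $p_I=\mathbb P(V\in I)+h^d$. Let $\hat p_I$ be the empirical frequency of $I$ plus $h^d$. Bernstein's inequality gives

$$\mathbb P(|\hat p_I-p_I|>p_I/2)\le2e^{-n_0h^d/10}.$$

By a union bound, all these estimates are within a factor of two of the truth, except with probability $O(1/T)$. We work on this event.

Lemma A.2, applied to $V$ with a constant instrument, gives

$$\hat\kappa(h):=\sum_I\hat p_I^2\simeq\sum_I\mathbb P(V\in I)^2\simeq\kappa(h).$$

Choose $h\ge h_0$ to minimize the right side of (8), with $\hat\kappa$ in place of $\kappa$. For a constant $\gamma'=\gamma'(d)$, set

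$$u_B(z)=\frac{\gamma'}{\hat\kappa(h)}\sum_{I\in\mathcal P_h}\hat p_I\,\mathbf 1\{z\in B-I\},$$

where $B-I$ is the set of differences of their points.

For $c\in B$, we have $v_B(c)=\mathbb Eu_B(c-V)$. The event $\{c-V\in B-I\}$ contains $\{V\in I\}$ and is contained in $\{V\in I^+\}$. The first inclusion gives $v_B\ge1$ on $B$ when $\gamma'$ is large. The second, with Cauchy–Schwarz, gives $v_B\lesssim1$ on $B$.

For fixed $B$, the sets $B-I$ have bounded overlap and volume $O(h^d)$. Hence $U_B^2\lesssim h^d/\kappa(h)$. The learner can compute $U_B$ because $Z$ is uniform.

Run Algorithm 1 in instrument mode with these dual functions on the remaining rounds. The derivation of (8) applies, and the choice of $h$ gives regret $O(Th_T^\nu)$. The initial rounds and the exceptional event add $O(\sqrt T)$, which is also $O(Th_T^\nu)$. ∎
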